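# Limits of Hannan Consistency for the Follow the Perturbed Leader Algorithm with a Single Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction with expert advice is studied for unbounded losses, with regret measured against the volume of the game. V'yugin proved that his perturbed leader algorithm, with perturbations drawn anew at each step, is Hannan consistent if the scaled fluctuations have a bound $\gamma(t)$ with $\sum\gamma(t)^2<\infty$. We show that, for three or more experts, this condition is the exact limit of the method when the perturbation is drawn once. If the series diverges, every perturbation distribution and every learning rate computed from the experts' past losses fail almost surely in some oblivious game. If it converges, a suitable rate succeeds, but this rate has to depend on $\gamma$. The original rate succeeds if and only if $\sum\gamma(t)^{3/2}<\infty$. Two experts are an exception: for them, one draw suffices whenever any algorithm is Hannan consistent.

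## 1 Introduction

The Follow the Perturbed Leader (FPL) method of Hannan [5] and Kalai and Vempala [8] chooses the expert with the least randomly perturbed cumulative loss. The perturbation can be drawn once or redrawn at every step. Against oblivious experts the two versions have the same expected loss, but their realized losses can behave differently.

V'yugin [10] studied FPL for losses $s^i_t$ that are not bounded in advance. He introduced the volume $v_t$ of a game and its scaled fluctuation $\mathrm{fluc}(t)=(v_t-v_{t-1})/v_t$. Given a bound $\mathrm{fluc}(t)\le\gamma(t)\to0$, his algorithm PROT has expected regret $o(v_T)$ with a single perturbation. For Hannan consistency, that is, regret at most $o(v_T)$ almost surely, he passed to fresh perturbations and assumed
$$\sum_{t=1}^\infty\gamma(t)^2<\infty. \tag{1}$$
He also asked whether the parameter $\gamma$ can be dispensed with.

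With fresh randomness, neither (1) nor knowledge of $\gamma$ is needed. Second-order regret bounds, as in Cesa-Bianchi, Mansour and Stoltz [2] and de Rooij et al. [4], together with Hoeffding's inequality, give Hannan consistency whenever $\gamma(t)\ln t\to0$.

Less is known about a single draw. Hutter and Poland [7] compared the two versions and obtained stronger probability bounds for fresh draws. Altschuler and Talwar [1] gave a proof of the folklore fact that a single draw, with a fixed learning rate of order $T^{-1/2}$, has polynomial regret tails. This leaves open whether an adaptive rate can remove the defect. Recent work on adaptive rates for a single draw [3] concerns expected regret.

We settle this question for rates computed from the experts' losses. Section 2 contains the lower bounds for $N\ge3$ experts. Theorem 1 shows that (1) is necessary for every distribution and every rate. Theorem 2 shows that no single rule for the rate serves all $\gamma$ satisfying (1). Theorem 3 shows that for bounded losses the best tail of the regret at level $r$ has order $T/r^2$.

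In Section 3 we prove that (1) is sufficient and compute the exact worst-case almost sure regret of PROT with one draw. In Section 4 we construct a rate for two experts that gives exponential tails from one draw.

## 2 Games of prediction with a single perturbation

A *game* is a fixed sequence of loss vectors $s_t\in\mathbb R^N$, $N\ge2$. Put
$$x_t=s_1+\dots+s_t,\qquad \Delta v_t=\max_i|s^i_t|,\qquad v_t=1+\sum_{u\le t}\Delta v_u .$$
An *envelope* is a non-increasing sequence $0<\gamma(t)<1$ with $\gamma(t)\to0$ and $\sum\gamma(t)=\infty$. A *$\gamma$-game* is a game with $v_t\to\infty$ and $\Delta v_t\le\gamma(t)v_t$ for all $t$. (If $\sum\gamma(t)<\infty$, no such game exists.)

A *rule* assigns a learning rate $\epsilon_t\in[0,\infty)$ to each history $s_1,\dots,s_{t-1}$. The rates need not be monotone or computable. They may use the algorithm's expected losses, but the rule does not see the perturbation. A rule and a distribution $P$ on $\mathbb R^N$ define the following algorithm.

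**FPL with a single perturbation.**

Draw $\xi\sim P$.

FOR $t=1,2,\dots$

Choose $I_t=\operatorname{argmin}_i\{\epsilon_tx^i_{t-1}-\xi^i\}$, taking the least index in a tie. Observe $s_t$ and suffer the loss $s_t^{I_t}$.

ENDFOR

The regret is $R_T=\sum_{t\le T}s_t^{I_t}-\min_ix^i_T$. An algorithm is *Hannan consistent for $\gamma$* if $\limsup R_T/v_T\le0$ almost surely in every $\gamma$-game.

**Theorem 1.** *Let $N\ge3$ and let $\gamma$ be an envelope with $\sum\gamma(t)^2=\infty$. For every distribution $P$ and every rule there is a $\gamma$-game in which, almost surely,*
$$\limsup_{T\to\infty}\frac{R_T}{v_T}\ge\frac23 .$$

*Proof.* We give experts $3,\dots,N$ identical losses. They then act as one expert with perturbation $\max_{i\ge3}\xi^i$, so we may assume $N=3$.

For a vector $y$, define the seminorm $\|y\|=\frac12(\max_iy^i-\min_iy^i)$. Let $y^\circ$ be $y$ with $\frac12(\max_iy^i+\min_iy^i)$ subtracted from each coordinate. Thus $\max_i|(y^\circ)^i|=\|y\|$. Note that $\|x_t\|\le v_t$.

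The game is assembled from attacks. An attack is aimed at three thin sets of perturbations that meet at a point $a$. To protect all three, the rule would have to keep $\epsilon_tx_{t-1}$ near $a$, and a small change of the losses prevents this.

The parameters of an attack are $a\in\mathbb R^3$ and numbers
$$0<\kappa\le\tfrac1{24},\qquad 0<d\le r,\qquad 0<\rho\le\frac{\kappa d\|a\|}{5r}. \tag{2}$$
Take a linear function $\phi$ that vanishes at $a$ and at $(1,1,1)$ and satisfies $\max_{\|y\|\le1}\phi(y)=1$. Let $b=b^\circ$ attain this maximum.

**Attack at $a$.** At step $t$ compute $D=\epsilon_tx_{t-1}-a$.

- If $\|D\|\ge\rho$, make a *push*: $s_t=-dD^\circ/\|D\|$.
- Otherwise make a *side step*: $s_t=\kappa db$.

These losses do not depend on $\xi$. Define the *lags* of $\xi$ at $a$ by
$$g^i=a^i-\xi^i-\min_k(a^k-\xi^k)\ge0 .$$
We say that $\xi$ *favours* $i$ at $a$ if both other lags exceed $2\rho$.

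**Lemma 1.**

*(i) If $\xi$ favours $i$, then $s_t^{I_t}\ge s^i_t$ at each step of the attack.*

*(ii) Suppose that the attack lasts an even number $\ell$ of steps, with $\|x_{t-1}\|\le r$ at each of them. Then it adds a volume $u\in[\ell d/2,\ell d]$. Moreover, there is a pair $i\ne k$ such that, for every $\xi$ with $g^i,g^k\le\kappa\rho$,*
$$\sum_t\Bigl(s_t^{I_t}-\frac{s^i_t+s^k_t}2\Bigr)\ge\Bigl(\frac23-4\kappa\Bigr)u, \tag{3}$$
*where the sum is over the steps of the attack.*

*Proof.* The choice $I=I_t$ satisfies
$$D^I+g^I\le D^i+g^i\quad\text{for all } i. \tag{4}$$
In (i) we have $g^i=0$. In a push, (4) gives $D^I\le D^i$, so $s_t^I\ge s_t^i$. In a side step it gives $g^I<2\rho$, so $I=i$.

For (ii), suppose that $t$ is a side step. Then $\epsilon_tr\ge\|\epsilon_tx_{t-1}\|>\|a\|-\rho\ge\frac45\|a\|$. Also $\epsilon_t|\phi(x_{t-1})|=|\phi(D)|<\rho$. By (2), $|\phi(x_{t-1})|<\kappa d/4$.

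A side step increases $\phi(x)$ by $\kappa d$, so two side steps cannot be consecutive. Hence the number $n$ of pushes is at least $\ell/2$, and $nd\le u\le\min\{\ell d,(1+\kappa)nd\}$.

Let $g^i,g^k\le\kappa\rho$. In a push, (4) gives $s_t^I\ge\max(s_t^i,s_t^k)-\kappa d$, so the summand in (3) is at least $\frac12|s_t^i-s_t^k|-\kappa d$. In a side step it is at least $-2\kappa d$.

In each push, the three numbers $\frac12|s_t^i-s_t^k|$ add up to $2d$. For some pair their total over all pushes is therefore at least $\frac23nd$. For this pair the sum in (3) is at least $(\frac23-3\kappa)nd\ge(\frac23-4\kappa)u$. $\triangle$

The best expert is no worse than the mean of two experts. So if the attack starts at volume $v$ and ends at step $T$, then (3) implies
$$R_T\ge(\tfrac23-4\kappa)(v_T-v)-2v. \tag{5}$$

The next lemma supplies time for the attacks. It is proved in Appendix A.

**Lemma 2.** *Let $\sum\gamma(t)^{1+\beta}=\infty$, where $\beta>0$, and let $L$ be a positive integer. After any given time there are successive disjoint intervals of steps, called blocks, with the following properties. Each block has a level $f$, which is a power of $\frac12$. It has length $L/f$, and $f\le\gamma(t)<2f$ on it. The sum of $f^\beta$ over all blocks is infinite.*

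We now build the game in stages, one for each $\kappa=2^{-5},2^{-6},\dots$. Put $L=8/\kappa$. Say that $\xi$ is *hit* in a stage if $R_T\ge(\frac23-5\kappa)v_T$ at some step $T$ of that stage. Each stage will be finite, will at least double the volume, and will hit a set of probability at least $1-\kappa$. The Borel–Cantelli lemma then gives the theorem.

All $\xi$ with $\|\xi\|=0$ make the same choices. We begin the stage by giving their chosen expert the loss $d=\gamma(t)v_{t-1}$ and the other two the loss $-d$. Their loss exceeds the mean loss of the experts by $4d/3$ at each step. We continue until the volume has grown at least tenfold. Then $R_T\ge v_T$ for these $\xi$.

Next choose $K$ so that $P\{0<\|\xi\|<1/K\text{ or }\|\xi\|>K\}\le\kappa/2$. Let $B$ be the current set of those $\xi$ with $1/K\le\|\xi\|\le K$ that have not been hit in this stage. The stage ends when $P(B)\le\kappa/2$. Until then we use the blocks of Lemma 2 for $\beta=1$, with zero losses between them.

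For a block of level $f$ that starts at volume $v$, put
$$d=fv,\qquad r=(1+L)v,\qquad \rho=\frac{\kappa f}{5K(1+L)} .$$
Any $a\in B$ satisfies (2). An attack filling the block has $\|x_t\|\le r$ and $\mathrm{fluc}(t)\le f$ throughout. It remains to choose $a$.

Partition $[-2K,2K]$ into $M=\lceil4K/(\kappa\rho)\rceil$ intervals of length at most $\kappa\rho$. For $i<k$, with third index $m$, let $A_{ik}(a)$ consist of those $\xi\in B$ for which

- $\xi^i-\xi^k$ lies in the same interval as $a^i-a^k$, and
- $\xi^m-\xi^i\le a^m-a^i$.

Every such $\xi$ has $|g^i-g^k|\le\kappa\rho$ and $g^m\ge g^i$. Hence $g^i,g^k\le\kappa\rho$.

Every finite measure $\nu$ on the line satisfies $\nu\{z:\nu(-\infty,z]<\tau\}\le\tau$. Apply this to the distribution of $\xi^m-\xi^i$ on each of the $M$ parts of $B$. We obtain
$$P\{a\in B: P(A_{ik}(a))<\tau\}\le M\tau .$$
Take $\tau=\kappa/(6M)$. Since $P(B)>3M\tau$, there is an $a\in B$ for which all three sets $A_{ik}(a)$ have probability at least $\tau$.

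We attack at this $a$ throughout the block. At its end $v_T\ge Lv/2=4v/\kappa$, so by (5) one of the three sets is hit entirely. Thus $P(B)$ decreases by at least $\tau\ge cf$, where $c>0$ depends only on the stage. The levels have infinite sum, so the stage ends. $\triangle$

Call $P$ *regular* if it dominates a positive multiple of Lebesgue measure on some nonempty open set. The usual exponential, uniform and Gaussian perturbations are regular.

**Theorem 2.** *Let $N\ge3$ and let $P$ be regular. For every rule there is an envelope satisfying (1) for which the algorithm is not Hannan consistent.*

*Proof.* Merging experts $3,\dots,N$ preserves regularity, because it acts as a coordinate projection on a small cube around any point with distinct coordinates. Multiplying $\xi$ and all rates by one positive constant changes no choice. So we may assume that $N=3$ and that $P$ dominates a positive multiple of Lebesgue measure on $a_0+[-10,10]^3$, where $\|a_0\|\ge2$.

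We attack at the points $a(z)=a_0+z(-1,0,1)$, $0\le z\le1$, with $\kappa=\frac1{24}$ and $\rho=d/(120r)$. Since $\|a(z)\|\ge1$, condition (2) holds whenever $d\le r$. We use two kinds of sets.

- Let $E_i$ consist of those $\xi$ whose lags at $a_0$, other than $g^i$, are at least 3. Each difference of coordinates of $a(z)$ varies by at most 2, so these $\xi$ favour $i$ at every $a(z)$.
- Let $S_{ik}(z,\rho)$ consist of those $\xi$ whose lags at $a(z)$ satisfy $g^i,g^k\le\kappa\rho$ and $g^m\ge3$.

For some $c=c(P)>0$ we have $P(E_i)\ge c$ and $P(S_{ik}(z,\rho))\ge c\rho$.

Moving from $z$ to $z'$ changes $a^i-a^k$ by at least $|z'-z|$ in absolute value. For $\xi\in S_{ik}(z,\rho)$ it leaves $g^m\ge1$. Therefore:

$(*)$ Each $\xi\in S_{ik}(z,\rho)$ favours one fixed expert at all $a(z')$ with $z'\le z-3\rho$, and one fixed expert at all $a(z')$ with $z'\ge z+3\rho$.

We construct the game and $\gamma$ together, in stages indexed by $\beta=\frac12,\frac14,\dots$. Each stage starts with $z=0$ and consists of *runs*. For the $n$th run of the whole game, choose a power of $\frac12$, denoted $f$, that is smaller than all earlier choices and satisfies
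$$f\le\beta,\qquad f^2+2f\ln(2/\beta)+18f\le2^{-n}. \tag{6}$$
Put $\gamma(t)=f$ throughout the run.

Let $v'$ be the volume at the start of the run. First give all experts the same loss $fv_{t-1}$ until the volume reaches $2v'/\beta$. This takes at most $1+2f^{-1}\ln(2/\beta)$ steps and keeps $\|x_t\|\le v'$.

Then make successive attacks. An attack starting at volume $v$ is made at $a(z)$, with $d=fv$, $r=\beta v$ and length $18/f$. Thus $\rho=f/(120\beta)$, and $\|x\|\le r$ when the attack starts.

If $\|x_T\|>r$ after some step, the attack is *interrupted* and a new run begins. Otherwise it is *completed* and $z$ increases by $3\rho$. The stage ends when $z>1$.

Every run is finite, so $v_t\to\infty$ and $\gamma(t)\to0$. Also $\mathrm{fluc}(t)\le\gamma(t)$, so $\gamma$ is an envelope and we have a $\gamma$-game.

A completed attack contributes $18f=2160\beta\rho$ to $\sum\gamma(t)^2$. These contributions total $O(\beta)$ in a stage. By (6), the other steps of the $n$th run contribute at most $2^{-n}$. Hence (1) holds.

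Suppose that some stage never ends. Then it has infinitely many interruptions. At an interruption, let $i$ be the expert with the largest $x^i_T$. By Lemma 1(i), every $\xi\in E_i$ has
$$R_T\ge2\|x_T\|-2v'\ge\beta v\ge\beta v_T/19 .$$
Some $i$ occurs infinitely often, so consistency fails on $E_i$.

Suppose instead that all stages end. A completed attack has $v_T\ge10v$, so (5) gives $R_T\ge v_T/4$ on one of the sets $S_{ik}(z,\rho)$. Within a stage $\rho$ does not increase, so these sets are disjoint by $(*)$. Their total probability is at least $c/3$ in each stage. By Fatou's lemma, $\limsup R_T/v_T\ge\frac14$ with probability at least $c/3$. $\triangle$

The same construction applies to bounded losses and a known horizon.

**Theorem 3.** *Let $N\ge3$ and let $P$ be regular. There is a constant $c_P>0$ with the following property. For every rule and all positive integers $T,r$ with $\sqrt T\le r\le T/52$, some game with losses in $[-1,1]$ has*
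$$P\{R_T\ge r\}\ge c_P\,T/r^2 .$$

*Proof.* Keep the preceding notation, with $d=1$ and $\rho=1/(120r)$. For $n=1,\dots,\lfloor T/(52r)\rfloor$, attack at $a(3\rho n)$ for $52r$ steps. Here $3\rho n\le1$. Stop as soon as $\|x_t\|>r$. All remaining losses are zero.

If this stop occurs, Lemma 1(i) gives $R_T>2r$ on some $E_i$. This set has probability at least $c\ge cT/r^2$.

Otherwise, consider the set $S_{ik}(3\rho n,\rho)$ that Lemma 1(ii) selects in the $n$th attack. During this attack its members lose at least $13r$ more than the mean of two experts. By $(*)$ and Lemma 1(i), they lose at least as much as one fixed expert before the attack, and likewise after it.

Since $\|x_t\|\le r$ throughout, the losses of any two experts over any interval differ by at most $4r$. Comparing with the best expert on each of the three intervals gives $R_T\ge13r-12r=r$. There are at least $T/(104r)$ such sets. They are disjoint, and each has probability at least $c\rho$. $\triangle$

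For fixed $N$ the order $T/r^2$ is attained by the standard algorithm. Take $\xi$ uniform on $[0,1]^N$ and $\epsilon_t=2/r$. The analysis in [8] gives $R_T\le r/2+2S$, where the number $S$ of changes of leader has expectation $O(T/r)$. Markov's inequality then gives $P\{R_T\ge r\}=O(T/r^2)$.

## 3 The Follow the Perturbed Leader algorithm with rates scaled by the volume

From now on the $\xi^i$ are independent standard exponential variables. In this section we use the rates
$$\epsilon_t=\frac1{\mu_tv_{t-1}}, \tag{7}$$
where $\mu_t>0$ is a fixed non-increasing sequence tending to zero. The algorithm PROT of [10] is the case $\mu_t=C\gamma(t)^{1/2}$.

**Theorem 4.** *Let $\gamma$ be an envelope and let $1\le j\le N$.*

*(i) If $j=N$ or $\sum\gamma(t)(\gamma(t)/\mu_t)^j<\infty$, then in every $\gamma$-game, almost surely,*
$$\limsup R_T/v_T\le2(1-1/j).$$

*(ii) Let $\mu_t=C\gamma(t)^\alpha$ with $C>0$ and $0<\alpha<1$. If $\sum\gamma(t)^{1+(1-\alpha)(j-1)}=\infty$, then in some $\gamma$-game, almost surely,*
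$$\limsup R_T/v_T\ge2(1-1/j).$$

*Proof.* (i) Fix an integer $M\ge1$. Put $y_t=x_{t-1}-\mu_tv_{t-1}\xi$ and $\theta_t=M\gamma(t)v_t$. We compare $I_t=\operatorname{argmin}_iy_t^i$ with the probability vector $q_t$ proportional to $(e^{-y_t^i/\theta_t})_i$.

Let $F(y,\theta)=-\theta\ln\sum_ie^{-y^i/\theta}$. Hoeffding's lemma gives
$$q_t\cdot s_t\le F(y_t+s_t,\theta_t)-F(y_t,\theta_t)+\frac{\Delta v_t}{2M}.$$
The function $F$ is at most $\min_iy^i$. It is $1$-Lipschitz in $y$ for the maximum norm and $(\ln N)$-Lipschitz in $\theta$.

The positive increments of $\mu_tv_{t-1}$ up to time $T$ total at most $\sum_{t\le T}\mu_t\Delta v_t$, which is $o(v_T)$ by the Toeplitz lemma. This sequence is positive, so its total variation is also $o(v_T)$. The same holds for $\theta_t$. For each fixed $\xi$, the sum over $t$ therefore telescopes with error $o(v_T)$:
$$\sum_{t\le T}q_t\cdot s_t\le\min_ix_T^i+\frac{v_T}{2M}+o(v_T). \tag{8}$$

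Call step $t$ *crowded* if at least $j+1$ coordinates of $y_t$ are within $M\theta_t$ of the minimum. For $j=N$ there are no such steps. Otherwise, since the exponential density is at most 1, step $t$ is crowded with probability at most
$$\binom N{j+1}\Bigl(\frac{2M\theta_t}{\mu_tv_{t-1}}\Bigr)^j=O\bigl((\gamma(t)/\mu_t)^j\bigr).$$
Thus the sum of $\Delta v_t/v_t$ over crowded steps is finite almost surely. By Kronecker's lemma, the crowded steps up to time $T$ have volume $o(v_T)$.

At every other step $q_t^{I_t}\ge1/(j+Ne^{-M})$. We always have $s_t^{I_t}-q_t\cdot s_t\le2(1-q_t^{I_t})\Delta v_t$. Add these inequalities to (8), divide by $v_T$, and let first $T$ and then $M$ tend to infinity.

(ii) For $j=1$, give all experts equal losses. For $j\ge2$, merge experts so that $j$ remain, and put $w=2(1-1/j)$. We use the stages of Theorem 1 with $w$ in place of $\frac23$. The set $\{\|\xi\|=0\}$ is now null, so the first part of each stage is omitted. The blocks come from Lemma 2 with $\beta=(1-\alpha)(j-1)$.

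Consider a block of level $f$ starting at volume $v$. Put $d=fv$ and fix a target $a$. We shall keep $\Delta v_t=d$, so all rates in the block are known in advance. Define $s_t$ as follows.

1. Give the loss $(1-\kappa)d$ to the expert chosen when $\xi=a$, and $-(1-\kappa)d$ to the others.
2. Find the expert that $a$ would then choose at step $t+1$. Lower its loss by $\kappa d$ and raise the others by $\kappa d$.
3. Add a common nonnegative number to all losses so that the largest equals $d$.

At each step of the block after the first, the least coordinate of $x_{t-1}-\mu_tv_{t-1}a$ lies at least $2\kappa d$ below the others. Hence $\xi$ makes the same choice as $a$ whenever
$$\|\xi-a\|<h:=\frac{\kappa f}{C(2f)^\alpha(1+L)} .$$
The loss of this choice exceeds the mean loss of the experts by at least $(w-4\kappa)d$. The volume after the first step is at most $2v$. So at the end of the block all these $\xi$ have
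$$R_T\ge(w-4\kappa)v_T-8v\ge(w-5\kappa)v_T .$$

Modulo constant vectors, $B$ lies in a ball of radius $K$ in a space of dimension $j-1$. It is covered by $O(h^{-(j-1)})$ sets of diameter less than $h$. While $P(B)>\kappa/2$, a suitable $a$ therefore removes probability at least $cf^\beta$ from $B$, where $c>0$ depends only on the stage. By Lemma 2, the stage ends. $\triangle$

**Corollary 1.** *Let $N\ge3$. Some FPL algorithm with a single perturbation is Hannan consistent for an envelope $\gamma$ if and only if $\sum\gamma(t)^2<\infty$.*

*Proof.* Necessity is Theorem 1. For sufficiency, take $\mu_t=(\sum_{u\ge t}\gamma(u)^2)^{1/2}$ in (7). Then $\gamma(t)^2/\mu_t\le2(\mu_t-\mu_{t+1})$, so Theorem 4(i) applies with $j=1$. $\triangle$

Taking $\alpha=\frac12$ in Theorem 4 gives the exact answer for PROT.

**Corollary 2.** *PROT with a single perturbation is Hannan consistent for $\gamma$ if and only if $\sum\gamma(t)^{3/2}<\infty$. For $\gamma(t)=(t+1)^{-\delta}$, $0<\delta\le1$, the least almost sure upper bound on $\limsup R_T/v_T$ valid in all $\gamma$-games is*
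$$2\Bigl(1-\frac1{\min\{N,\lfloor2/\delta\rfloor-1\}}\Bigr).$$

In particular, for $\frac12<\delta\le\frac23$ the Hannan consistency theorem of [10] becomes false if its fresh perturbations are replaced by one draw. By Corollary 1, a different rate restores it.

## 4 An example: two experts

The trading application in [10] has two experts. In this case the lower bounds of Section 2 fail. The rate can place the decision threshold at a quantile of a reweighted distribution of the perturbation. This device resembles the use of the posterior median in Horstein's feedback scheme [6].

Put $V_t=1+\sum_{u\le t}(\Delta v_u)^2$.

**Theorem 5.** *Let $N=2$. Let $H\ge1$ be a non-decreasing function on $[1,\infty)$ such that $H(V)/V$ is non-increasing. There is a rule such that, for every game, every $T$ and every $V\ge V_T$,*
$$P\bigl\{R_T\ge15\sqrt{VH(V)}\bigr\}\le e^{-2H(V)}. \tag{9}$$

*Proof.* Put $X_t=x_t^1-x_t^2$, $z_t=s_t^1-s_t^2$ and $\zeta=\xi^1-\xi^2$. Then $I_t=1$ exactly when $\zeta\ge\epsilon_tX_{t-1}$.

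On $\{\zeta>0\}$ the rate matters only if $X_{t-1}>0$. On $\{\zeta<0\}$ it matters only if $X_{t-1}<0$. So it suffices to define the rate for $X_{t-1}>0$ and prove (9) for the conditional distribution $P_+$ given $\zeta>0$. For $X_{t-1}<0$ we use the same construction with the experts exchanged, and for $X_{t-1}=0$ we put $\epsilon_t=1$.

Writing $X^+=\max(X,0)$, define
$$\theta_t=\sqrt{V_{t-1}},\qquad\lambda_t=\sqrt{H(V_{t-1})/V_{t-1}},\qquad q_t=e^{-X_{t-1}^+/\theta_t},$$
$$Y_t(\zeta)=\sum_{u\le t}(\mathbf 1\{I_u=1\}-q_u)z_u .$$
The function $Y_{t-1}$ is determined by the past losses. Let $W_t$ be the probability distribution proportional to $e^{\lambda_tY_{t-1}(\zeta)}P_+(d\zeta)$. It has a positive density on $(0,\infty)$. If $X_{t-1}>0$, choose $\epsilon_t$ so that
$$W_t\{\zeta\ge\epsilon_tX_{t-1}\}=q_t .$$
If $X_{t-1}\le0$, this equality holds automatically.

Put $m_t=\min\{(\Delta v_t)^2/\theta_t,\Delta v_t\}$. We have $m_t\le3(\sqrt{V_t}-\sqrt{V_{t-1}})$, so $\sum_{t\le T}m_t\le3\sqrt V$.

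Consider $G(X,\theta)=\int_0^Xe^{-y^+/\theta}dy$. It is non-decreasing in $\theta$ and at most $\min(X,0)+\theta$. Its derivative in $X$ lies in $[0,1]$ and is $(1/\theta)$-Lipschitz. Since $|z_t|\le2\Delta v_t$,
$$q_tz_t\le G(X_t,\theta_t)-G(X_{t-1},\theta_t)+2m_t .$$
Summing over $t$, we obtain
$$R_T=Y_T+\sum_{t\le T}q_tz_t-\min(X_T,0)\le Y_T+7\sqrt V. \tag{10}$$

We bound $Y_T$ by the usual argument for exponential weights with a variable rate (see [4]). The function $\Phi_t(\lambda)=\lambda^{-1}\ln\int e^{\lambda Y_t}dP_+$ is non-decreasing in $\lambda>0$. By the choice of $\epsilon_t$, the increment $Y_t-Y_{t-1}$ has mean zero under $W_t$. Hoeffding's lemma and the trivial bound give, for $t\le T$,
$$\Phi_t(\lambda_t)-\Phi_{t-1}(\lambda_t)\le\min\{\lambda_tz_t^2/8,|z_t|\}\le2\sqrt{H(V)}\,m_t .$$
The $\lambda_t$ are non-increasing and at least $\lambda=\sqrt{H(V)/V}$. Hence $\Phi_T(\lambda)\le6\sqrt{VH(V)}$. Markov's inequality gives $P_+\{Y_T\ge8\sqrt{VH(V)}\}\le e^{-2H(V)}$. Together with (10), this proves (9). $\triangle$

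For bounded losses, the constant function $H=\ln(e/p)$ gives regret $O(\sqrt{T\ln(e/p)})$ with probability at least $1-p$. With three experts and small $p$, Theorem 3 forces the order $\min\{T,\sqrt{T/p}\}$ for large $T$.

**Corollary 3.** *For $N=2$, one rule, independent of $\gamma$, is Hannan consistent for every envelope with $\gamma(t)\ln t\to0$. For any other envelope, no randomized algorithm is Hannan consistent.*

*Proof.* Take $H(V)=\ln\ln(V+16)$. In a $\gamma$-game $\ln v_t=O(t)$, so $\Delta v_t=o(v_t/H(v_t))$. Since $v/H(v)$ increases to infinity,
$$V_T\le1+v_T\max_{t\le T}\Delta v_t=o(v_T^2/H(v_T)).$$
Fix $\beta>0$ and apply (9) with $V=\beta^2v_T^2/H(v_T)$. For large $T$ we get $P\{R_T\ge16\beta v_T\}\le(\ln v_T)^{-3/2}$.

These bounds are summable along the first times $T_n$ at which the volume reaches $(1+\beta)^n$. For $T_n\le T<T_{n+1}$ we have $R_T\le R_{T_n}+2\beta v_T$. So $\limsup R_T/v_T\le18\beta$ almost surely, and $\beta$ is arbitrary.

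The converse is the classical obstruction to the strong law of large numbers (cf. Prokhorov [9]). Suppose that $\gamma(t_k)\ge c/\ln t_k$ for some $c>0$ and a sequence with $t_k\ge2t_{k-1}$. Place in $(t_k/2,t_k]$ as many disjoint intervals of length $n=\lceil\ln t_k\rceil$ as possible. In an interval starting at volume $v$, use the losses $\pm(cv/n)(1,-1)$ with independent fair signs. All other losses are zero. Every outcome is a $\gamma$-game.

The nonzero losses of any algorithm then have independent fair signs. In a given interval they are all positive with probability $2^{-n}\ge\frac12t_k^{-0.7}$. By the second Borel–Cantelli lemma, this happens in infinitely many intervals.

Hence the algorithm's cumulative loss divided by $v_T$ almost surely does not tend to zero. By symmetry, its upper limit is positive with probability at least $\frac12$. The best expert has nonpositive loss, so Fubini's theorem gives a fixed game in which consistency fails. $\triangle$

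## 5 Conclusion

Condition (1) entered [10] through the law of large numbers for independent perturbations. With at least three experts, it is also the exact boundary of Hannan consistency for a single perturbation. For this kind of consistency, V'yugin's question about removing the parameter $\gamma$ has a negative answer for $N\ge3$ with regular perturbations, and a positive answer for $N=2$.

Two problems remain. When (1) fails, we have not determined the least attainable value of $\limsup R_T/v_T$ over all rules; Theorems 1 and 4 bound it from both sides. Our lower bounds also do not cover rates that use the algorithm's realized losses, since such rates depend on the perturbation.

## Appendix A. Proof of Lemma 2

After the given time, the steps with $2^{-k}\le\gamma(t)<2^{1-k}$ form an interval of some finite length $n_k$. It contains $\lfloor n_k2^{-k}/L\rfloor$ disjoint blocks of level $2^{-k}$. The sum of $f^\beta$ over all these blocks is at least
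$$\frac1L\sum_{k\ge1}n_k2^{-k(1+\beta)}-\sum_{k\ge1}2^{-k\beta}.$$
The first series diverges together with $\sum\gamma(t)^{1+\beta}$, and the second converges. $\triangle$
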